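\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Critical Steps Without Special Steps:\\ A Sharp Bound on the Largest Advantage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large language models (LLMs) can be trained to reason by concentrating on a few steps of each trajectory. Guided Pivotal Optimization (GPO) selects the step of largest advantage, called the \emph{critical step}, and resets the policy there. In this paper, we ask what this rule finds when no step is special. We consider $H$ independent decisions taken in a uniformly random order, with an arbitrary binary reward and success rate $p$. We prove that the expected largest absolute advantage is at least $(\frac12-o(1))\,I(p)\ln H/\sqrt H$, where $I$ is the Gaussian isoperimetric profile. The constant is optimal, and it is attained by a reward that only counts errors. The classical martingale gap theorems give the order $1/\sqrt H$, which cannot be improved for a fixed order. We also find the optimal constant for the signed advantage used by GPO, and the optimal exponent of its polynomial tail. Finally, we analyze the reset on the error-counting task as $H\to\infty$. It moves the success rate towards $1/2$. For small $p$ it multiplies the success rate by $(1+o(1))\ln(1/p)$, which is as much as any reset rule can achieve.
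\end{abstract}

\section{Introduction}

A reasoning trajectory has many steps and usually receives a single reward. One way to make better use of that reward is to decide which step mattered most. Guided Pivotal Optimization (GPO), introduced by Yu, Cheng, Wu and Xing~\cite{gpo}, estimates the advantage of every step of a sampled trajectory. It keeps the trajectory up to the step of largest advantage and trains on new continuations from there. In their experiments this does better than resetting at a random step, as in Satori~\cite{satori}.

It is tempting to conclude that reasoning tasks contain a few special steps, and that GPO finds them. However, every finite sequence has a largest term. To interpret a large advantage or a useful reset, we need to know what happens on a task that gives no step a special role. \emph{How critical is the critical step when no step is special?}

In this paper, we answer this question for \emph{order-free tasks}. The policy makes $H$ independent decisions in a uniformly random order, and the reward is an arbitrary binary function of the decisions. The steps are then exchangeable. The squared advantages add up to the reward variance in expectation, so a randomly chosen step has expected absolute advantage $O(H^{-1/2})$. When the order is fixed, the reward can be designed so that the largest advantage is just as small. We show that no reward achieves this when the order is random.

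Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item \textbf{Sharp Lower Bound}: We determine the smallest expected critical advantage of an order-free task, including the leading constant, for both signed and absolute advantages. It has order $\ln H/\sqrt H$, and counting errors is asymptotically extremal (Theorem~\ref{thm:mean}).
\item \textbf{Heavy Tail}: For $0<a<1/2$, every order-free task produces an absolute advantage of at least $H^{-a}$ with probability at least $H^{a-1/2-o(1)}$. The exponent is optimal (Theorem~\ref{thm:tail}).
\item \textbf{Effect of the Reset}: On long error-counting tasks, GPO's reset raises success rates below $1/2$ and lowers those above $1/2$. As the task becomes hard, it is asymptotically the best reset rule for obtaining a success (Theorem~\ref{thm:reset}).
\end{itemize}

\section{Related Work}

Our question comes from LLM reasoning. The closest theorems come from the study of martingales and Boolean functions.

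\textbf{Critical Steps in Reasoning.}
Resampling from prefixes has been used to locate forking tokens~\cite{forking} and cliff tokens~\cite{cliff}. Some apparent forks are due to sampling noise~\cite{forkingfast}. We use exact values throughout, so the effects described here remain with unlimited rollouts. Samanta et al.~\cite{samanta} analyze resets guided by a credit-assignment oracle, and Li~\cite{li} bounds the advantage at a state from above in terms of the policy variance. We instead bound the largest advantage of a trajectory from below.

\textbf{Gaps in Martingales.}
The values along a trajectory form a martingale that starts at $p$ and ends in $\{0,1\}$. For $p=1/2$, Cleve and Impagliazzo~\cite{ci} proved that it has an increment of size $\Omega(H^{-1/2})$ with constant probability. Beimel et al.~\cite{bhmo} extended this to a class of weak martingales. Khorasgani, Maji and Mukherjee~\cite{kmm} showed that some stopping time sees an expected absolute increment of at least $2p(1-p)/\sqrt{2H-1}$, and that the order in $H$ is optimal. These are the best earlier bounds we know for our problem. We improve them by a factor of order $\ln H$ for order-free tasks. Our fixed-order example settles the outcome early, in the spirit of the weighted majority of Haitner and Tsfadia~\cite{ht}.

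\textbf{Boolean Functions in Random Order.}
Eldan and Gross~\cite{eg} and Eldan, Wigderson and Wu~\cite{eww} study Boolean functions through martingales that reveal the input gradually. The latter work reveals bits in random order, as we do. It shows that a function with small influences usually stays undecided until late. Majority Is Stablest~\cite{moo} identifies majority as extremal, also under a hypothesis on influences. Our theorems have no such hypothesis. They also require control of the value when only $H^{\eta}$ steps remain, for arbitrarily small $\eta>0$.

We borrow several ideas from this literature. Lemma~\ref{lem:var} is a version of the level-one inequality of Khot et al.~\cite{kkmo}. The potential in Section~\ref{sec:method} comes from the semigroup and stochastic proofs of Gaussian isoperimetry and noise stability~\cite{bl,eldan}. De, Mossel and Neeman~\cite{dmn} used third moments of martingale increments as error terms. The logarithm itself is related to Gundy's reverse maximal inequality~\cite{gundy}. The main new step is to transfer a lower bound on the potential to the largest realized advantage without losing a constant factor.

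\section{Preliminaries}

\textbf{Values, advantages and the critical step.}
Fix a prompt and a policy. The policy generates steps $y_1,\dots,y_H$ and receives a reward $r\in\{0,1\}$. We write $\E_h$ and $\PP_h$ for conditioning on the first $h$ steps. The value and the advantage are
\[
V_h=\E_h[r],\qquad A_h=V_h-V_{h-1}.
\]
Following~\cite{gpo}, the \emph{critical step} $\tau$ maximizes $A_h$. We break ties by taking the first maximizer. Put
\[
A^*=A_\tau=\max_h A_h,\qquad M=\max_h|A_h|.
\]
GPO keeps $y_1,\dots,y_\tau$ and samples a new continuation, which succeeds with overall probability $\E V_\tau$. Martingale increments are orthogonal, so
\begin{equation}\label{eq:orth}
\E_h\sum_{j>h}A_j^2=V_h(1-V_h).
\end{equation}

\textbf{Order-free tasks.}
Let $X_1,\dots,X_H$ be independent decisions, each with finitely many values. They need not have the same law. Let $(i_1,\dots,i_H)$ be an independent uniform permutation. A task is \emph{order-free} if
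\[
y_h=(i_h,X_{i_h}),\qquad r=f(X_1,\dots,X_H)
\]
for some $\{0,1\}$-valued function $f$. This includes i.i.d.\ steps with any symmetric reward, since the labels $i_h$ are then irrelevant. For $0<\kappa\le1/2$, the task is \emph{$\kappa$-regular} if every possible value of every $X_i$ has probability at least $\kappa$.

In the \emph{counting task}, each step is independently an error with probability $\kappa$. The reward is $1$ if there are at most $k$ errors. This task is order-free and $\kappa$-regular. Majority of fair bits is a special case.

\textbf{Gaussian notation.}
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The Gaussian isoperimetric profile is $I(v)=\varphi(\Phi^{-1}(v))$, with $I(0)=I(1)=0$. It satisfies $I''=-1/I$ on $(0,1)$.

\section{Method}\label{sec:method}

We first describe the argument informally. Complete proofs are in Appendix~\ref{app}.

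Consider majority of fair bits. The absolute advantage of the next step is half the conditional probability that the other steps tie. This probability is itself a martingale. It starts at order $H^{-1/2}$ and ends in $\{0,1\}$, so it reaches a level $x$ with probability of order $1/(x\sqrt H)$. Integrating over $x$ gives $\ln H/\sqrt H$. For a general reward we need a substitute for this martingale.

\textbf{Bounding the Speed of the Value.}
Suppose that $m=H-h$ steps remain. The next step is a uniform choice among $m$ independent decisions, and a binary reward can be only so correlated with all of them. Up to a third-moment error, this bounds the standard deviation of the next advantage by
\[
J_h=I(V_h)/\sqrt m .
\]
Since $I''=-1/I$, the same bound makes $J_h$ an approximate submartingale. Hence $J_h$ reaches high levels at least about as often as it does for majority.

\textbf{Charging for Slack.}
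So far $J_h$ is only an upper bound on the speed. If the advantages seen so far are smaller than $J_h$ by a fixed factor, we call the time \emph{slack}. At slack times $J_h$ has a positive drift. Much slack would leave too much uncertainty for the last steps, and that uncertainty would force large advantages. Thus there is little slack on any task with small $\E M$, and the largest advantage must keep up with $J_h$.

To make this accounting work, we replace $I$ by a function $\Psi$ that is linear near $0$ and $1$. Its slope is at most $(\ln H)^{1/4}$. It satisfies the differential inequality we need up to an error $o(1/\ln H)$, which is negligible even when summed over all scales of $m$.

\section{Theoretical Analysis}

We state the results in the following regime. Because the sequence of tasks is arbitrary, the lower bounds are uniform in the reward and in the laws of the decisions.

\begin{assumption}[Long order-free tasks]\label{ass}
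We are given a sequence of order-free tasks with $H\to\infty$ and $V_0\to p\in(0,1)$. The parameter $\kappa$, when it appears, is fixed.
\end{assumption}

For every $p$ and $\kappa$, the central limit theorem provides counting tasks that satisfy Assumption~\ref{ass}.

\subsection{Size of the critical advantage}

\begin{theorem}\label{thm:mean}
Under Assumption~\ref{ass}, for every fixed $a\in[0,1/2)$,
\begin{equation}\label{eq:abs}
\E\min(M,H^{-a})\ge\Big(\frac12-a-o(1)\Big)\,I(p)\,\frac{\ln H}{\sqrt H}.
\end{equation}
If the tasks are $\kappa$-regular, then also
\begin{equation}\label{eq:signed}
\E\min(A^*,H^{-a})\ge\Big(\frac12-a-o(1)\Big)\sqrt{\frac{\kappa}{1-\kappa}}\;I(p)\,\frac{\ln H}{\sqrt H}.
\end{equation}
The counting task attains equality in \eqref{eq:signed}. With $\kappa=1/2$, it attains equality in \eqref{eq:abs}.
\end{theorem}

The case $a=0$ gives the smallest possible values of $\E M$ and $\E A^*$. For example, every balanced Boolean function revealed in random order has
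\[
\E M\ge(1-o(1))\frac{\ln H}{\sqrt{8\pi H}},
\]
and majority attains this value. By \eqref{eq:orth}, a uniformly chosen step has expected absolute advantage at most $\sqrt{V_0(1-V_0)/H}$. The expected maximum therefore exceeds it by a factor $\Omega(\ln H)$, whatever the reward.

The case $a>0$ shows that the logarithm survives when large advantages are capped. The next result gives a bound at each polynomial scale separately.

\begin{theorem}\label{thm:tail}
Under Assumption~\ref{ass}, for every fixed $a\in(0,1/2)$,
\[
\PP(M\ge H^{-a})\ge H^{a-1/2-o(1)}.
\]
For $\kappa$-regular tasks the same bound holds for $A^*$. On the counting task both probabilities are $O(H^{a-1/2})$.
\end{theorem}

Thus a polynomial tail of step importance does not by itself show that a task has special steps. We prove the lower bounds in Appendices~\ref{app:mean} and~\ref{app:tail}, and the upper bounds in Appendix~\ref{app:count}.

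\subsection{Resetting at the critical step}

There are two standard benchmarks for a reset. A reset at a stopping time succeeds with probability exactly $V_0$, by optional stopping. This includes a reset at an independently chosen random step. A reset chosen with full hindsight succeeds with probability at most
\begin{equation}\label{eq:ceiling}
\E\max_hV_h\le\int_0^1\min(1,V_0/u)\,du=V_0\big(1+\ln(1/V_0)\big),
\end{equation}
by Doob's maximal inequality.

\begin{theorem}\label{thm:reset}
On counting tasks satisfying Assumption~\ref{ass}, $\E V_\tau$ converges to a limit $g(p)$ that does not depend on $\kappa$. It satisfies $g(1-p)=1-g(p)$, and $p<g(p)<1/2$ for $p<1/2$. Moreover,
\[
g(p)=(1+o(1))\,p\ln(1/p)\qquad\text{as }p\to0.
\]
\end{theorem}

On hard problems, GPO's rule therefore reaches the ceiling \eqref{eq:ceiling} asymptotically, and it beats a random reset by an unbounded factor. It does so on the very task that minimizes the critical advantage. On easy problems, keeping the prefix through the best step \emph{lowers} the chance of success. The proof is in Appendix~\ref{app:reset}.

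\subsection{Ablation of the assumptions}

The lower bounds fail without the random order, even for independent fair bits.

\begin{proposition}\label{prop:fixed}
For every $p\in(0,1)$ there are Boolean functions of $H$ fair bits, revealed in a fixed order, with $V_0\to p$ and $\E M=O(H^{-1/2})$. They satisfy $\PP(M\ge H^{-a})\le e^{-\Omega(\ln^2H)}$ for every fixed $a<1/2$.
\end{proposition}

The construction is in Appendix~\ref{app:fixed}. Regularity cannot be dropped from \eqref{eq:signed} either. If each step errs with probability $1-p^{1/H}$ and any error is fatal, then $A^*\le1-p^{1/H}=O(1/H)$. The large advantages of this task are all negative.

\section{Discussion and Limitations}

Order-free tasks are a null model. We do not claim that real chains of thought are exchangeable, and we report no experiments. Our results show that a heavy-tailed critical advantage and a large gain from resetting can both occur without special steps. They do not address the accuracy of the policy after fine-tuning.

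The results are asymptotic and use exact advantages. The main experiments of~\cite{gpo} use at most fifteen steps and four rollouts per step, so our constants are not numerical predictions for that setting. The proof of \eqref{eq:abs} uses the order-free structure only through Lemma~\ref{lem:var}. It therefore applies to any autoregressive policy that satisfies that inequality.

Two questions remain open. We do not know whether $\PP(M\ge x)\ge(1-o(1))I(p)/(x\sqrt H)$ at every level $H^{-1/2}\ll x\ll1$. We also do not know whether an advantage of constant size must occur with probability $\Omega(H^{-1/2})$.

\section{Conclusion}

We determined how small the critical advantage can be when independent decisions are taken in random order. Its smallest possible mean has order $\ln H/\sqrt H$, its tail is always at least polynomial, and counting errors is asymptotically extremal. Even on that task, resetting at the critical step is asymptotically the best way to obtain a success on a hard problem. These results give a baseline against which measured critical steps can be compared.

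\begin{thebibliography}{99}
\bibitem{gpo} J.~Yu, Z.~Cheng, X.~Wu and X.~Xing. GPO: Learning from critical steps to improve LLM reasoning. NeurIPS, 2025. arXiv:2509.16456.
\bibitem{satori} M.~Shen et al. Satori: Reinforcement learning with chain-of-action-thought enhances LLM reasoning via autoregressive search. ICML, 2025.
\bibitem{forking} E.~Bigelow et al. Forking paths in neural text generation. arXiv:2412.07961, 2024.
\bibitem{cliff} J.~Ko, J.~Lee, P.~Kang and Y.~Lee. Cliff tokens: Analyzing failure trigger tokens in LLM mathematical reasoning. arXiv:2606.25524, 2026.
\bibitem{forkingfast} E.~Bigelow et al. Forking fast: Efficiently estimating uncertainty dynamics in text generation. arXiv:2608.19611, 2026.
\bibitem{samanta} A.~Samanta et al. Credit assignment with resets in language model reasoning. arXiv:2605.25507, 2026.
\bibitem{li} Y.~Li. The variance of thought: Policy variance, critical forks, and local credit assignment. arXiv:2608.22467, 2026.
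\bibitem{ci} R.~Cleve and R.~Impagliazzo. Martingales, collective coin flipping and discrete control processes. Manuscript, 1993.
\bibitem{bhmo} A.~Beimel, I.~Haitner, N.~Makriyannis and E.~Omri. Tighter bounds on multi-party coin flipping via augmented weak martingales and differentially private sampling. FOCS, 2018.
\bibitem{kmm} H.~A.~Khorasgani, H.~K.~Maji and T.~Mukherjee. Estimating gaps in martingales and applications to coin-tossing: Constructions and hardness. TCC, 2019. arXiv:1907.01694.
\bibitem{ht} I.~Haitner and E.~Tsfadia. An almost-optimally fair three-party coin-flipping protocol. SIAM J.\ Comput., 2017.
\bibitem{eg} R.~Eldan and R.~Gross. Concentration on the Boolean hypercube via pathwise stochastic analysis. Invent.\ Math., 2022.
\bibitem{eww} R.~Eldan, A.~Wigderson and P.~Wu. An optimal ``it ain't over till it's over'' theorem. STOC, 2023. arXiv:2208.03450.
\bibitem{moo} E.~Mossel, R.~O'Donnell and K.~Oleszkiewicz. Noise stability of functions with low influences: Invariance and optimality. Ann.\ of Math., 2010.
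\bibitem{kkmo} S.~Khot, G.~Kindler, E.~Mossel and R.~O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? SIAM J.\ Comput., 2007.
\bibitem{bl} D.~Bakry and M.~Ledoux. L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. Invent.\ Math., 1996.
\bibitem{eldan} R.~Eldan. A two-sided estimate for the Gaussian noise stability deficit. Invent.\ Math., 2015.
\bibitem{dmn} A.~De, E.~Mossel and J.~Neeman. Majority is stablest: Discrete and SoS. STOC, 2013.
\bibitem{gundy} R.~F.~Gundy. On the class $L\log L$, martingales, and singular integrals. Studia Math., 1969.
\bibitem{cgs} L.~H.~Y.~Chen, L.~Goldstein and Q.-M.~Shao. \emph{Normal Approximation by Stein's Method}. Springer, 2011.
\bibitem{ny} A.~Nikeghbali and M.~Yor. Doob's maximal identity, multiplicative decompositions and enlargements of filtrations. Illinois J.\ Math., 2006.
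\end{thebibliography}

\appendix
\section{Theory}\label{app}

Throughout, $H$ is large, $m=H-h$, and
\[
L=\ln H,\qquad Z=L^{1/4}.
\]
The letter $C$ denotes a constant that may depend on $p,\kappa,a$ and on a fixed parameter $\eta\in(0,1)$. The letter $\Lambda$ denotes a quantity of the form $Ce^{CZ^2}$, so $\Lambda=H^{o(1)}$. Both may change from line to line.

\subsection{Basic estimates}

Consider an order-free task and condition on the first $h$ steps. For each of the $m$ unrevealed indices $i$, put
\[
\xi_i=\E_h[r\mid X_i]-V_h .
\]
The $\xi_i$ are independent and centered. The next index $i_{h+1}$ is uniform and independent of them, and $A_{h+1}=\xi_{i_{h+1}}$.

\begin{lemma}[variance bound]\label{lem:var}
In an order-free task, if $0<V_h<1$, then
\[
\E_hA_{h+1}^2\le\frac{I(V_h)^2}{m}+\frac{6\,\E_h|A_{h+1}|^3}{I(V_h)^2}.
\]
\end{lemma}

\begin{proof}
Put $v=V_h$ and
\[
s^2=\sum_i\E_h\xi_i^2=m\,\E_hA_{h+1}^2,\qquad
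\beta=\sum_i\E_h|\xi_i|^3=m\,\E_h|A_{h+1}|^3 .
\]
We may assume $s>I(v)$. Let $Y=\sum_i\xi_i/s$, and let $Y'$ be standard normal. The Berry--Esseen bound for sums of independent centered variables in Wasserstein distance~\cite[Chapter~3]{cgs} states that $|\E_h\psi(Y)-\E\psi(Y')|\le3\beta/s^3$ for every $1$-Lipschitz $\psi$.

Since $\E_h[r\xi_i]=\E_h\xi_i^2$, we have $\E_h[rY]=s$. Take $z=\Phi^{-1}(1-v)$, so that $\E(Y'-z)_+=I(v)-zv$. Then
\[
s=zv+\E_h[r(Y-z)]\le zv+\E_h(Y-z)_+\le I(v)+3\beta/s^3 .
\]
Hence $s^2-I(v)^2\le2s\cdot3\beta/s^3\le6\beta/I(v)^2$. Divide by $m$.
\end{proof}

The next lemma holds for every task. Part (a) is a form of the Cleve--Impagliazzo bound~\cite{ci}.

\begin{lemma}\label{lem:mart}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $m\ge1$, $x>0$ and $mx^2\le1/32$, then $\PP_h(M\ge x)\ge\min(V_h,1-V_h)/34$.
\item For every random variable $Y\in[0,1]$, we have $\E\big[Y\sum_jA_j^2\big]\le CL\,\E Y+H^{-2}$.
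\end{enumerate}
\end{lemma}

\begin{proof}
(a) By symmetry assume $V_h\le1/2$. Let $\sigma\ge h$ be the first time with $V_\sigma\ge1/4$. It exists whenever $r=1$, and thus with conditional probability at least $V_h$. If $V_\sigma>3/4$, then $A_\sigma>1/2>x$. Otherwise, let $T$ be the first time after $\sigma$ with $|A_T|\ge x$, and set $T=H$ if there is none. Let $q$ be the probability, given the first $\sigma$ steps, that there is one. Then
\[
\frac{1-q}{16}\le\E_\sigma(V_T-V_\sigma)^2=\E_\sigma\sum_{\sigma<j\le T}A_j^2\le mx^2+q ,
\]
which gives $q\ge1/34$.

(b) Let $Q=\sum_jA_j^2$. When the partial sums first reach $2j$, they are below $2j+1$. By \eqref{eq:orth} and Markov's inequality, they go on to reach $2j+2$ with conditional probability at most $1/4$. Thus $\PP(Q\ge2j)\le4^{-j}$. Now use $YQ\le CL\,Y+(Q-CL)_+$.
\end{proof}

To treat \eqref{eq:abs} and \eqref{eq:signed} together, we define a record process with $R_0=0$:
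\[
\begin{aligned}
R_h&=\max_{j\le h}|A_j| &&\text{in the absolute case},\\
R_h&=c\max(0,A_1,\dots,A_h),\quad c=\sqrt{(1-\kappa)/\kappa}\ge1, &&\text{in the signed case}.
\end{aligned}
\]
In the signed case the task is assumed to be $\kappa$-regular. In both cases $R_h$ is nondecreasing and $R_H^2\le CM$.

\begin{lemma}\label{lem:record}
In the signed case, $\PP(A^*\ge\kappa x)\ge\kappa\,\PP(M\ge x)$ for all $x>0$. In both cases, $\E\min(M,x)\le C\,\E\min(R_H,x)$ for all $x>0$, and
\begin{equation}\label{eq:record}
\E_hA_{h+1}^2\le R_h^2+C\,\E_h[R_{h+1}^2-R_h^2].
\end{equation}
\end{lemma}

\begin{proof}
The absolute case follows from $R_H=M$ and $A_{h+1}^2\le R_{h+1}^2$. In the signed case, let $u_i$ and $-d_i$ be the largest and smallest values of $\xi_i$. Each has probability at least $\kappa$. Since $\xi_i$ is centered, $\kappa d_i\le(1-\kappa)u_i$. Thus $|\xi_i|\le c^2u_i\le u_i/\kappa$.

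Stop at the first step whose index $i$ has $u_i\ge\kappa x$, after the index is drawn but before $X_i$ is revealed. Such a step exists whenever $M\ge x$. Its advantage equals $u_i$ with conditional probability at least $\kappa$. This proves the first claim, and integrating it proves the second.

Finally, $\E_h[(u_i-\xi_i)(\xi_i+d_i)]\ge0$ gives $\E_h\xi_i^2\le u_id_i\le c^2u_i^2$. We also have
\[
\E_h[R_{h+1}^2-R_h^2\mid i_{h+1}=i]\ge\kappa(c^2u_i^2-R_h^2).
\]
Averaging over $i$ proves \eqref{eq:record} with $C=1/\kappa$.
\end{proof}

\subsection{The potential}

Let $G=(\Phi(-Z),\Phi(Z))$ and $\rho=\varphi(Z)/2$. Note that $1/\rho\le\Lambda$.

\begin{lemma}[a Lipschitz profile]\label{lem:profile}
There is a concave function $\Psi\in C^2[0,1]$, with $\omega=-\Psi''$, that has the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\frac13\min(v,1-v)\le\Psi(v)\le Z\min(v,1-v)$, $\Psi\le I$ and $|\Psi'|\le Z$. As $H\to\infty$, $\Psi\to I$ uniformly on compact subsets of $(0,1)$.
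\item Outside $G$ we have $\omega=0$. On $G$ we have $\Psi\ge\rho$ and $\omega\le\omega/I^2\le\Lambda$. The function $\omega$ is $\Lambda$-Lipschitz.
\item $\omega\Psi\le1$ and $\omega I^2\le(1+\delta)\Psi$, where $\delta=CZ^{-6}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\zeta(u)=\int_0^u(1-t^6/Z^6)_+\,dt$, an odd function. For $v=\Phi(z)$ define
\[
\Psi(v)=\int_z^\infty\zeta(u)\varphi(u)\,du=\int_{|z|}^\infty\zeta(u)\varphi(u)\,du .
\]
Then $\Psi(0)=\Psi(1)=0$, $\Psi'(v)=-\zeta(z)$ and $\omega(v)=\zeta'(z)/\varphi(z)$. For $u\ge0$ we have $u-u^7/(7Z^6)\le\zeta(u)\le\min(u,Z)$. Integration gives
\begin{equation}\label{eq:psi}
\varphi(z)\Big(1-\frac{z^6+6z^4+24z^2+48}{7Z^6}\Big)\le\Psi(v)\le\varphi(z).
\end{equation}
For large $Z$ this implies $\Psi(v)\ge\varphi(z)/2$ when $|z|\le Z$. In particular $\Psi(1/2)\ge1/6$, and concavity gives the lower bound in (a). The rest of (a) follows from \eqref{eq:psi} and $|\zeta|\le Z$.

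For (b), note that $\omega$ is continuous, that $\varphi(z)\ge2\rho$ on $G$, and that $\omega'=(\zeta''+z\zeta')/\varphi^2$ there.

For (c), $\omega\Psi\le\zeta'(z)\le1$. Moreover, $(z^6+6z^4+24z^2+48)/7\le z^6+C$ for all real $z$. So on $G$, by \eqref{eq:psi},
\[
\omega I^2=\varphi(z)(1-z^6/Z^6)\le\Psi+CZ^{-6}\varphi(z)\le(1+2CZ^{-6})\Psi.\qedhere
\]
\end{proof}

For $h<H$, define the potential and two error terms by
\[
J_h=\frac{\Psi(V_h)}{\sqrt m},\qquad
t_h=\frac{\E_h|A_{h+1}|^3}{\sqrt m},\qquad
w_h=\frac{\E_h[R_{h+1}^2-R_h^2]}{\sqrt m}.
\]
Lemmas~\ref{lem:mart}(a) and~\ref{lem:profile}(a) give $J_h\le m^{-1/2}$, $J_0=(I(p)+o(1))/\sqrt H$, and
\begin{equation}\label{eq:Jtail}
\E J_h\le\frac{34Z}{\sqrt m}\,\PP(M\ge x)\qquad\text{whenever }mx^2\le1/32 .
\end{equation}
Call time $h$ \emph{slack} if $V_h\notin G$ or $J_h\ge(1+\eta)R_h$. Let $S_h$ be the indicator of this event.

\begin{lemma}[drift]\label{lem:drift}
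Let $m\ge2$ and $\Delta_h=J_{h+1}-J_h$. Then
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\E_h\Delta_h\ge-\delta J_h/m-\Lambda t_h$;
\item if $h$ is slack, then $\E_h\Delta_h\ge\eta J_h/(4m)-\Lambda(t_h+w_h)$;
\item $|\Delta_h|\le2Z|A_{h+1}|/\sqrt m+J_h/m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Psi$ and $\omega$ for their values at $V_h$, and $A=A_{h+1}$. Taylor's theorem and $\E_hA=0$ give
\[
\E_h\Psi(V_{h+1})\ge\Psi-\tfrac12\omega\,\E_hA^2-\Lambda\,\E_h|A|^3 .
\]
Since $\sqrt{1-1/m}\le1-1/(2m)$, we have $J_h\le(1-\frac1{2m})\Psi/\sqrt{m-1}$. Therefore
\[
\E_h\Delta_h\ge\frac{\Psi/m-\omega\,\E_hA^2}{2\sqrt{m-1}}-\Lambda t_h .
\]
The denominator lies between $\sqrt m$ and $2\sqrt m$. If $V_h\notin G$, then $\omega=0$, and both (a) and (b) follow.

Suppose $V_h\in G$. Lemmas~\ref{lem:var} and~\ref{lem:profile} give $\omega\,\E_hA^2\le(1+\delta)\Psi/m+\Lambda\,\E_h|A|^3$, which proves (a). If also $J_h\ge(1+\eta)R_h$, then \eqref{eq:record} and $\omega\le1/\Psi$ give
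\[
\omega\,\E_hA^2\le\frac{\Psi}{(1+\eta)^2m}+\Lambda\sqrt m\,w_h .
\]
As $1-(1+\eta)^{-2}\ge\eta/2$, this proves (b). For (c), write
\[
\Delta_h=\frac{\Psi(V_{h+1})-\Psi(V_h)}{\sqrt{m-1}}+J_h\Big(\sqrt{\tfrac m{m-1}}-1\Big)
\]
and use $|\Psi'|\le Z$.
\end{proof}

\subsection{Lower bounds in Theorem~\ref{thm:mean}}\label{app:mean}

It is enough to prove that
\begin{equation}\label{eq:goal}
\liminf_{H\to\infty}\frac{\sqrt H}{L}\,\E\min(R_H,H^{-a})\ge\Big(\frac12-a\Big)I(p).
\end{equation}
In the absolute case this is \eqref{eq:abs}. In the signed case, $A^*\ge(V_H-V_0)/H\ge-1/H$. Hence $\min(R_H,H^{-a})\le c\min(A^*,H^{-a})+c/H$, and \eqref{eq:signed} follows.

The right side of \eqref{eq:goal} is less than $1$. Passing to a subsequence, we may therefore assume that $\E\min(R_H,H^{-a})\le L/\sqrt H$. By Lemma~\ref{lem:record} and $M\le1$,
\begin{equation}\label{eq:apriori}
\E\min(M,H^{-a})\le CL/\sqrt H,\qquad \E M\le CL\,H^{a-1/2}.
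\end{equation}
Fix $\eta>0$ with $a+3\eta<1/2$. In this subsection, every sum over $h$ is restricted to $m\ge H^{2a+2\eta}$.

\textbf{Step 1: The errors are negligible.}
Put $x_m=(32m)^{-1/2}\le H^{-a}$. We have $m^{-3/2}\le C(x_m-x_{m+1})$. By \eqref{eq:Jtail} and \eqref{eq:apriori},
\begin{equation}\label{eq:sumJ}
\sum_h\frac{\E J_h}{m}\le CZ\sum_m(x_m-x_{m+1})\,\PP(M\ge x_m)
\le CZ\,\E\min(M,H^{-a})\le\frac{CZL}{\sqrt H}.
\end{equation}
Lemma~\ref{lem:mart}(b) with $Y=M$ gives
\[
\sum_h\E(t_h+w_h)\le H^{-a-\eta}\Big(\E\Big[M\sum_jA_j^2\Big]+\E R_H^2\Big)\le CL^2H^{-1/2-\eta}.
\]
Since $\delta ZL=O(L^{-1/4})$ and $\Lambda=H^{o(1)}$, we conclude that
\begin{equation}\label{eq:errors}
\sum_h\E\Big[\frac{\delta J_h}{m}+\frac{\Lambda J_h}{m^2}+\Lambda(t_h+w_h)\Big]=o(H^{-1/2}).
\end{equation}

\textbf{Step 2: There is little slack.}
The sum of $1/m$ over $H^{2a+2\eta}\le m<H^{2a+4\eta}$ is at least $\eta L$. By \eqref{eq:sumJ}, some time $h^*$ with $H-h^*$ in this range has $\E J_{h^*}\le CZ/\sqrt H$. Sum the drift over $h<h^*$, using Lemma~\ref{lem:drift}(b) at slack times and Lemma~\ref{lem:drift}(a) at the others. With \eqref{eq:errors}, this gives
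\begin{equation}\label{eq:slack}
\sum_{h<h^*}\frac{\E[S_hJ_h]}{m}\le\frac4\eta\Big(\E J_{h^*}+o(H^{-1/2})\Big)\le\frac{CZ}{\sqrt H}.
\end{equation}

\textbf{Step 3: A bound at one level.}
Fix $x\in[H^{-1/2},H^{-a-3\eta}]$, and define the time $n=n(x)$ by
\[
H-n=\lfloor\rho^2/(4x^2)\rfloor .
\]
For large $H$ we have $H^{2a+4\eta}\le H-n<H$, uniformly in $x$. Hence $0<n<h^*$, and
\begin{equation}\label{eq:window}
1/(x\sqrt m)\le\Lambda\qquad\text{for all }h\le n .
\end{equation}

Define $\chi$ on $[0,\infty)$ by $\chi(0)=0$ and the following derivative. It equals $1$ up to $(1+2\eta)x$, decreases linearly to $0$ at $(1+3\eta)x$, and is $0$ afterwards. Thus $\chi(j)\le\min(j,(1+3\eta)x)$. For $j\ge0$ and $j+\Delta\ge0$,
\begin{equation}\label{eq:chi}
\chi(j+\Delta)\ge\chi(j)+\chi'(j)\Delta-\frac{\Delta^2}{\eta x}\one\{(1+\eta)x\le j\le5x\}-\frac{|\Delta|^3}{(\eta x)^2}.
\end{equation}
Indeed, the Taylor remainder is always at most $\Delta^2/(2\eta x)$ in absolute value. For $j$ outside the indicated interval, it vanishes unless $|\Delta|\ge\eta x$.

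Let $T$ be the first time with $R_T\ge x$, and $T=\infty$ if there is none. For $h<\min(n,T)$, apply \eqref{eq:chi} with $j=J_h$ and $\Delta=\Delta_h$. We bound the conditional expectations of its last three terms.
\begin{itemize}[leftmargin=*]
\item Since $0\le\chi'\le1$, Lemma~\ref{lem:drift}(a) gives $\chi'(J_h)\,\E_h\Delta_h\ge-\delta J_h/m-\Lambda t_h$.
\item Suppose $(1+\eta)x\le J_h\le5x$. Since $R_h<x$, time $h$ is slack, and \eqref{eq:record} gives $\E_hA_{h+1}^2\le x^2+C\sqrt m\,w_h$. By Lemma~\ref{lem:drift}(c) and \eqref{eq:window},
\[
\frac{\E_h\Delta_h^2}{\eta x}\le\frac{CZ^2x}{m}+\frac{CZ^2w_h}{x\sqrt m}+\frac{CJ_h^2}{xm^2}\le\frac{CZ^2S_hJ_h}{m}+\Lambda w_h .
\]
\item By Lemma~\ref{lem:drift}(c), \eqref{eq:window} and $J_h^2\le1/m$,
\[
\frac{\E_h|\Delta_h|^3}{(\eta x)^2}\le\frac{CZ^3t_h}{x^2m}+\frac{CJ_h^3}{x^2m^3}\le\Lambda t_h+\frac{\Lambda J_h}{m^2}.
\]
\end{itemize}
We have $\chi(J_0)=J_0$ because $J_0\le x$. Summing over $h$ and using \eqref{eq:errors}, we obtain
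\[
\E\chi(J_{\min(n,T)})\ge J_0-o(H^{-1/2})-CZ^2\sum_{h<h^*}\frac{\E[S_hJ_h\one\{x\le J_h\le5x\}]}{m}.
\]

If $T>n$, then time $n$ is slack. Indeed, either $V_n\notin G$, or $J_n\ge\rho/\sqrt{H-n}\ge2x\ge(1+\eta)R_n$. It follows that
\[
\chi(J_{\min(n,T)})\le(1+3\eta)\,x\,\one\{R_H\ge x\}+S_nJ_n .
\]
Combining the last two displays gives, uniformly in $x$,
\begin{equation}\label{eq:level}
\begin{split}
(1+3\eta)\,x\,\PP(R_H\ge x)\ge{}&\frac{I(p)-o(1)}{\sqrt H}-\E[S_{n(x)}J_{n(x)}]\\
&-CZ^2\sum_{h<h^*}\frac{\E[S_hJ_h\one\{x\le J_h\le5x\}]}{m}.
\end{split}
\end{equation}

\textbf{Step 4: Integration over levels.}
Integrate \eqref{eq:level} against $dx/x$ over $[H^{-1/2},H^{-a-3\eta}]$. This interval has measure $(\frac12-a-3\eta)L$. The levels with $n(x)=h$ have measure at most $\frac12\ln(1+1/m)\le1/m$. The levels with $x\le J_h\le5x$ have measure at most $\ln5$. By \eqref{eq:slack}, the two subtracted terms therefore contribute at most $CZ^3/\sqrt H$. This is $o(L/\sqrt H)$, because $Z^3=L^{3/4}$. Hence
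\[
(1+3\eta)\,\E\min(R_H,H^{-a})\ge\Big(\frac12-a-3\eta-o(1)\Big)I(p)\frac{L}{\sqrt H}.
\]
Letting $H\to\infty$ and then $\eta\to0$ proves \eqref{eq:goal}. \qed

\subsection{Lower bounds in Theorem~\ref{thm:tail}}\label{app:tail}

Let $x$ be a fixed positive multiple of $H^{-a}$, and put $q=\PP(M\ge x)$. Define $n$ by $H-n=\lfloor1/(32x^2)\rfloor$. Let $B=\max_{h\le n}\E J_h\ge J_0$, attained at time $h_0$.

Split the times $h<n$ into $O(L)$ intervals, on each of which $m$ varies by a factor of at most $2$. By \eqref{eq:orth} and Lemma~\ref{lem:profile}(a), an interval starting at time $j$ contributes at most
\[
\sqrt2\,\E[V_j(1-V_j)]/\sqrt{H-j}\le3\sqrt2\,B
\]
to $\sum_{h<n}\E A_{h+1}^2/\sqrt m$. Now use $|A_{h+1}|^3\le(x+\one\{M\ge x\})A_{h+1}^2$ and Lemma~\ref{lem:mart}(b) to get
\[
\sum_{h<n}\E t_h\le CxLB+\frac{CLq+H^{-2}}{\sqrt{H-n}}.
\]
Sum Lemma~\ref{lem:drift}(a) over $h_0\le h<n$. Since $\delta L\to0$ and $\Lambda xL\to0$, we obtain
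\[
\E J_n\ge(1-o(1))B-\frac{\Lambda(q+H^{-2})}{\sqrt{H-n}}.
\]
By \eqref{eq:Jtail}, $\E J_n\le34Zq/\sqrt{H-n}$. Thus
\[
\Lambda(q+H^{-2})\ge(1-o(1))\,J_0\sqrt{H-n}\ge H^{a-1/2}/C ,
\]
and so $q\ge H^{a-1/2-o(1)}$. Taking $x=H^{-a}$ proves the claim for $M$. Taking $x=H^{-a}/\kappa$ and applying Lemma~\ref{lem:record} proves it for $A^*$. \qed

\subsection{Upper bounds for the counting task}\label{app:count}

Let $e_h$ indicate an error at step $h$, and let $K_h=e_1+\dots+e_h$. For $h<H$ define the martingale
\[
P_h=\PP_h(K_{H-1}=k).
\]
It is the probability mass function of $\mathrm{Bin}(m-1,\kappa)$ evaluated at $k-K_h$. The value after a correct next step exceeds the value after an error by exactly $P_h$. Therefore
\begin{equation}\label{eq:count}
A_{h+1}=(\kappa-e_{h+1})P_h .
\end{equation}
Put $s_H=\sqrt{\kappa(1-\kappa)H}$. The condition $V_0\to p$ means that $(k-\kappa H)/s_H\to\Phi^{-1}(p)$. The local limit theorem then gives $P_0=(1+o(1))I(p)/s_H$. By Doob's inequality,
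\[
\PP(A^*\ge x)\le\kappa P_0/x,\qquad \PP(M\ge x)\le(1-\kappa)P_0/x .
\]
These are the upper bounds in Theorem~\ref{thm:tail}. Integrating the first gives
\[
\E\min(A^*,H^{-a})\le\kappa P_0\Big(1+\ln\frac{H^{-a}}{\kappa P_0}\Big)
=\Big(\frac12-a+o(1)\Big)\sqrt{\frac\kappa{1-\kappa}}\;I(p)\frac{L}{\sqrt H}.
\]
For $\kappa=1/2$ the same calculation applies to $M$. This completes the proofs of Theorems~\ref{thm:mean} and~\ref{thm:tail}. \qed

\subsection{Proof of Theorem~\ref{thm:reset}}\label{app:reset}

\textbf{The limit.}
Let $W$ be a Brownian motion started at $\Phi^{-1}(p)$, with filtration $(\mathcal F_t)$. For $t<1$ put
\[
v_t=\Phi\Big(\frac{W_t}{\sqrt{1-t}}\Big),\qquad
N_t=\frac1{\sqrt{1-t}}\,\varphi\Big(\frac{W_t}{\sqrt{1-t}}\Big),\qquad
N_t^*=\max_{s\le t}N_s .
\]
The process $N$ is the conditional density of $W_1$ at $0$. It is a positive continuous martingale, and it tends to $0$ almost surely as $t\to1$. For such a martingale, Doob's maximal identity~\cite{ny} states that
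\begin{equation}\label{eq:doob}
\PP\Big(\sup_{t\ge\sigma}N_t>u\;\Big|\;\mathcal F_\sigma\Big)=N_\sigma/u
\end{equation}
for every stopping time $\sigma<1$ and every $\mathcal F_\sigma$-measurable $u\ge N_\sigma$. In particular, the supremum after a rational time has no conditional atoms. So $N$ almost surely attains its maximum at a unique time $\theta<1$.

By Donsker's theorem, we may couple the tasks with $W$ so that $(k-K_h-\kappa m)/s_H$, at $h=\lfloor tH\rfloor$, converges uniformly to $W_t$. The central and local limit theorems for the binomial distribution then give
\[
V_{\lfloor tH\rfloor}\to v_t,\qquad s_HP_{\lfloor tH\rfloor}\to N_t,
\]
uniformly on $[0,1-\varepsilon]$ for each $\varepsilon>0$. By Doob's inequality, the probability that $P_h\ge P_0/2$ for some $h\ge(1-\varepsilon)H$ has upper limit at most $\E\min(1,2N_{1-\varepsilon}/N_0)$. This tends to $0$ with $\varepsilon$.

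With probability tending to $1$, every $\lceil\sqrt H\rceil$ consecutive steps include a correct one. By \eqref{eq:count}, the advantage is $\kappa P_h$ at correct steps and nonpositive at errors. Uniqueness of $\theta$ now gives $\tau/H\to\theta$ and $V_\tau\to v_\theta$ in probability. Hence $\E V_\tau\to g(p):=\E v_\theta$.

\textbf{The reset moves the success rate towards $1/2$.}
Replacing $W$ by $-W$ gives $g(1-p)=1-g(p)$. Let $p<1/2$. By the reflection principle, $W$ hits $0$ before time $1$ with probability $2p$. At the first hitting time, $N$ exceeds all its earlier values, so $\theta$ does not precede that time. Reflecting $W$ from then on preserves its law, the process $N$ and the time $\theta$. It replaces $v_\theta$ by $1-v_\theta$. These paths therefore contribute exactly $p$ to $\E v_\theta$. The other paths have probability $1-2p$ and satisfy $0<v_\theta<1/2$. Hence $p<g(p)<1/2$.

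\textbf{Hard problems.}
The upper bound as $p\to0$ follows from \eqref{eq:ceiling}. For the lower bound, put $b=-\Phi^{-1}(p)\to\infty$ and $D_t=-W_t/(1-t)$. Integrating the conditional density of $W_1$ over $(0,\infty)$ gives
\[
\frac{v_t}{N_t}=\int_0^\infty\exp\Big(-D_tu-\frac{u^2}{2(1-t)}\Big)du .
\]
Fix $\varepsilon\in(0,1)$. Let $\sigma$ be the minimum of $t_0=1-1/b$ and the first time with $|D_t-b|\ge\varepsilon b$. For $t\le\sigma$,
\begin{equation}\label{eq:ratio}
\frac{v_t}{N_t}\ge\int_0^\infty e^{-(1+\varepsilon)bu}\Big(1-\frac{bu^2}2\Big)du=\frac{1-o(1)}{(1+\varepsilon)b}.
\end{equation}
By \eqref{eq:doob} and optional stopping,
\begin{equation}\label{eq:peak}
\E[N_\theta\one\{\theta\le\sigma\}]=\E\Big[N^*_\sigma\Big(1-\frac{N_\sigma}{N^*_\sigma}\Big)\Big]
=\E N^*_\sigma-N_0=\int_{N_0}^\infty\PP(N^*_\sigma\ge u)\,du .
\end{equation}

Let $\mathbb Q$ have density $N_{t_0}/N_0$ with respect to $\PP$. Up to time $t_0$, the law of $W$ under $\mathbb Q$ is that of a Brownian bridge from $-b$ to $0$ on $[0,1]$. Thus $D_t-b$ is a standard Brownian motion evaluated at time $t/(1-t)\le b$. With $\mathbb Q$-probability $1-o(1)$, it stays within $(-\varepsilon b,\varepsilon b)$ until $t_0$. On this event, $\sigma=t_0$ and
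\[
N_\sigma\ge\sqrt b\,\varphi(2\sqrt b)\ge e^{-2b}.
\]
Optional stopping at the first time $N$ reaches $u$ gives, uniformly for $N_0<u\le e^{-2b}$,
\[
\PP(N^*_\sigma\ge u)=\frac{N_0}{u}\,\mathbb Q(N^*_\sigma\ge u)=(1-o(1))\frac{N_0}{u}.
\]
Since $N_0=\varphi(b)$, the integral in \eqref{eq:peak} is at least $(1-o(1))\varphi(b)b^2/2$. Together with \eqref{eq:ratio}, this gives
\[
g(p)\ge\frac{1-o(1)}{1+\varepsilon}\cdot\frac{\varphi(b)}b\cdot\frac{b^2}2
=\frac{1-o(1)}{1+\varepsilon}\,p\ln(1/p).
\]
Let $\varepsilon\to0$. \qed

\subsection{Proof of Proposition~\ref{prop:fixed}}\label{app:fixed}

Let $\ell$ be the largest integer with $4^\ell\le H/8$, and put $\varepsilon_j=2^{j-\ell}$. Start a walk at a multiple of $\varepsilon_0$ nearest to $p$, and absorb it at $0$ and $1$. In stage $j=0,\dots,\ell-1$, use $\lfloor H2^{-j-2}\rfloor$ fair bits to make moves of size $\pm\varepsilon_j$. Then use one more bit, which moves the walk by $\pm\varepsilon_j$ only if its position is an odd multiple of $\varepsilon_j$.

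After stage $j$ the position is a multiple of $\varepsilon_{j+1}$. The final position is therefore $0$ or $1$, and we take it as the reward. At most $H/2+\ell\le H$ bits are used, and the others are ignored. The walk is a martingale, so it is the value process.

An absorbed walk with step $\varepsilon_j$ has expected lifetime at most $1/(4\varepsilon_j^2)\le H4^{-j}/32$. Stage $j$ has at least $H2^{-j-3}$ steps. By Markov's inequality, the walk survives it with conditional probability at most $2^{-j-2}$. Hence
\[
\PP(M\ge\varepsilon_j)\le\prod_{i<j}2^{-i-2}=2^{-j(j+3)/2}.
\]
Both claims follow, since $\varepsilon_j=2^j\varepsilon_0$ and $\varepsilon_0=\Theta(H^{-1/2})$. \qed

\end{document}
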